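# Value-Directed Compression of Random Sparse POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether sparse dynamics, with no other structure, make a POMDP compressible. For $n$ states and independent uniformly random deterministic actions, we determine the best lossless value-directed compression exactly. With high probability, the answer holds simultaneously for all observation functions and all rewards that are not constant on the recurrent class. With three or more actions, no dimension can be removed. With two actions, the removable directions are circulations in a critical random graph, and they span $(\frac16+o(1))\ln n$ dimensions, whereas state aggregation removes only a bounded number. Both statements follow from a dichotomy for the invariant subspaces of a random automaton. We also treat sparse stochastic transitions and lossy compressions.

## 1 Introduction

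A partially observable Markov decision process (POMDP) with $n$ states is solved over $n$-dimensional beliefs. One way to lower the cost is to discard the directions in belief space that have no bearing on reward. Poupart and Boutilier [16] showed that the best lossless linear compression of this kind is a Krylov subspace generated by the reward vector. They also noted that this subspace is almost surely the whole space when the model is drawn from a continuous distribution. They concluded that compressibility must come from structure in the dynamics.

That argument concerns dense matrices, whereas the transition matrices of planning problems are usually sparse and often deterministic. *Is sparsity by itself enough structure?* Genericity says nothing about a finite family of 0/1 matrices, and its conclusion can fail badly there. With one random deterministic action and no observations, every reward admits a lossless compression to order $\sqrt n$ dimensions, even when no two states can be merged (Section 2.2).

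The closest earlier results concern state aggregation [7]. Minimizing a random automaton removes few of its reachable states [2]. A random accessible automaton is already minimal with limiting probability about $0.85$ for two letters, and $1$ for more letters [1]. As the one-action example shows, such results do not control linear dependencies. For linear dependencies, Krylov subspaces are understood for dense random graphs [15], and for sparse families of matrices whose nonzero entries are free parameters [13]. To our knowledge, the Krylov dimension of a random automaton has not been determined, even for a single random reward.

We determine it for all rewards and observation functions at once, excluding only rewards that are constant on the recurrent class. With two or more actions, a lossless compression must retain enough to reconstruct the *entire* next belief state. This is the stronger of the two conditions considered in [16], so relaxing it to the prediction of future rewards gains nothing on random dynamics. Table 1 lists the resulting dimensions. We then extend the analysis to stochastic transitions. Finally, a short separate argument gives a tight rate for lossy compression under random rewards.

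| Random dynamics | Dimension of the best lossless compression |
|---|---|
| One deterministic action, no observations | at most of order $\sqrt n$ |
| Two deterministic actions | $n-(\frac16+o(1))\ln n$ |
| Three or more deterministic actions | $n$ |
| Two or more sparse actions with generic probabilities | $n$ |

Table 1: Lossless compression of random sparse POMDPs

## 2 Background and Notation

### 2.1 POMDPs and Krylov Subspaces

We consider a POMDP with states $\mathcal S=\{1,\dots,n\}$, a fixed number $m$ of actions, transition matrices $T^a$, reward vector $R$ and discount factor $0<\gamma<1$. Let $T^{a,z}=T^aD^z$, where $D^z$ is diagonal with entries $Pr(z|s)$. Beliefs are row vectors, and functions on $\mathcal S$ are column vectors. A linear compression $b\mapsto bF$ is *lossless* if, for some $\tilde R$ and $\tilde T^{a,z}$,

$$R=F\tilde R\quad\text{and}\quad T^{a,z}F=F\tilde T^{a,z}\quad\forall a,z. \tag{1}$$

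The smallest possible range of $F$ is the *Krylov subspace* $Kr$, the least subspace that contains $R$ and is invariant under every $T^{a,z}$ [16]. Since $T^a=\sum_zT^{a,z}$, it is also invariant under every $T^a$.

For a space $U$ of functions, $U^\perp$ denotes the row vectors that annihilate it. If $U$ is invariant under $T^a$, then $U^\perp T^a\subseteq U^\perp$.

### 2.2 Random Deterministic Dynamics

In a *random deterministic POMDP*, the successors $sa$ of all state-action pairs are independent and uniform in $\mathcal S$. The reward and observation functions are arbitrary, and may be chosen after the successors.

For a word $w$ of actions, let $sw$ be the state reached from $s$, and let $w^{-1}(X)=\{s:sw\in X\}$. The corresponding matrix satisfies $(T^wf)(s)=f(sw)$, so $T^w1_X=1_{w^{-1}(X)}$. A nonempty set of states is *closed* if no action leaves it. For a single action, the *height* of a state is the number of steps it needs to reach a cycle.

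An event holds *w.h.p.* if its probability tends to 1 as $n\to\infty$. We write $O_P(x_n)$ for a quantity whose ratio to $x_n$ is bounded in probability. We use three standard facts.

**(F1)** For $m\ge2$, w.h.p. there is a unique minimal closed set $\Gamma$, the *recurrent class*. Both $\Gamma$ and the set reachable from state 1 have size $(\nu_m+o(1))n$, where $\nu_m>0$ solves $\nu=1-e^{-m\nu}$. In particular, $\nu_2\approx0.797$ [4, 5, 8].

**(F2)** For one action, the number of cyclic states and the maximum height are $O_P(\sqrt n)$. W.h.p. no state has more than $\ln n$ preimages, and some cycle has length at least $\sqrt n/\ln n$ and attracts at least $n/\ln n$ states [9, 11].

**(F3)** In the transition graph, the fixed-radius neighborhoods of finitely many uniform states converge to independent copies of a random tree. In this tree, each vertex has one outgoing arc per action. It also has an independent Poisson(1) number of incoming arcs per action, not counting the arc that joins it to its parent.

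For a single action with maximum height $H$ and cycle lengths $\ell_i$, the polynomial $x^H\prod_i(x^{\ell_i}-1)$ annihilates the transition matrix. With (F2), this gives the first row of Table 1.

### 2.3 Branching Processes

Let $\xi_0=1,\xi_1,\dots$ be the generation sizes of a branching process with Poisson(1) offspring, and let $\rho_j=Pr(\xi_j>0)$. From $\rho_{j+1}=1-e^{-\rho_j}\le2\rho_j/(2+\rho_j)$ we get

$$1-\rho_j\ge\frac j{j+2}. \tag{2}$$

The offspring generating function equals its own derivative. Hence $Pr(\xi_j=1)=\prod_{i=1}^j(1-\rho_i)\ge\frac2{(j+1)(j+2)}$. These lower bounds sum to 1 over $j\ge1$, and the first is strict. We can therefore fix a constant $J$ with

$$\sum_{j=1}^JPr(\xi_j=1)>1. \tag{3}$$

With Poisson($\lambda$) offspring, $\lambda\ge1$, the total progeny equals $j$ with probability $e^{-\lambda j}(\lambda j)^{j-1}/j!\le j^{-3/2}$. It is infinite with probability at most $2(\lambda-1)$. Thus

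$$Pr(\text{total progeny}\ge x)\le3x^{-1/2}+2(\lambda-1). \tag{4}$$

## 3 Lossless Compressions

Fix two actions $\alpha$ and $\beta$. We first describe the directions in belief space that both actions erase in one step. To show that nothing else can be discarded, we prove that a nontrivial invariant subspace contains the indicators of some individual states, and then of almost all states. The remaining states turn out to support only the one-step directions.

### 3.1 The Successor Graph

Let

$$K=\{d: dT^\alpha=dT^\beta=0\}.$$

The *successor graph* $G$ is the bipartite multigraph on $\{\alpha,\beta\}\times\mathcal S$ in which each state $s$ is an *edge*, joining $(\alpha,s\alpha)$ to $(\beta,s\beta)$. Orienting all edges from the $\alpha$ side to the $\beta$ side identifies $K$ with the space of circulations. So $\dim K$ is the cycle rank of $G$. Every nonzero $d\in K$ is supported on edges that lie on cycles, and its support contains a cycle.

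A cycle of length 2 is a pair of states with the same successors. Longer cycles give directions that aggregation cannot find. For example, if states $1,2,3,4$ form a cycle, the uniform beliefs on $\{1,3\}$ and $\{2,4\}$ have the same successors.

The graph $G$ is the graph of cuckoo hashing [6] at its critical load. The following estimates are bipartite versions of classical facts about critical random graphs [10].

**Lemma 1** *Let $n_1,n_2,\dots$ be the numbers of vertices in the components of $G$, and let $\omega=\ln\ln n$. W.h.p. $G$ has at most $\ln^2n$ cycles, at most $\sqrt n\ln n$ edges lie on cycles, and $\sum_in_i^2\le\omega n^{4/3}$. Moreover,*

$$\dim K=\tfrac16\ln n+O_P(\sqrt{\ln n}).$$

**Proof** Write $(x)_j$ for the falling factorial. The expected number of cycles of length $2j$ among the first $\theta n$ edges is

$$\mu_j(\theta)=\frac{(n)_j^2\,(\theta n)_{2j}}{2j\,n^{4j}}\le\frac{\theta^{2j}}{2j}\,e^{-j(j-1)/n}.$$

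At $\theta=1$, the expected number of cycles is $O(\ln n)$ and their expected total length is $O(\sqrt n)$. Markov's inequality gives the first two claims.

Explore the component of a given vertex, processing one vertex at a time. After $i\le n/2$ vertices have been processed, the exploration can continue only if at least $i$ edges have been found. The number of new edges at the next vertex is then dominated by $\mathrm{Bin}(n-i,\frac1{n-i})$, and hence by Poisson($1+2/n$). By Eq. 4, the component has at least $x$ vertices with probability $O(x^{-1/2})$, for $x\le n/2$.

It follows that the expected number of components with at least $\omega n^{2/3}$ vertices is $O(\omega^{-3/2})$. The smaller components contribute $O(\sqrt\omega\,n^{4/3})$ to $\sum_in_i^2$ in expectation. This proves the third claim.

Now set aside the last $\lceil\omega n^{2/3}\rceil$ edges, leaving $\theta n$ edges. When we add them back one at a time, each raises the cycle rank with conditional probability at most $\sum_in_i^2/n^2$, computed in the current graph. This sum only increases, so by the third claim these edges contribute $O_P(\omega^2)$.

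The expected number of cycles among the first $\theta n$ edges is

$$\mu=\sum_j\frac{\theta^{2j}}{2j}\bigl(1-O(j^2/n)\bigr)=-\tfrac12\ln(1-\theta^2)+o(1)=\tfrac16\ln n+O(\ln\omega).$$

If a cycle meets another cycle, then some path, possibly closed, leaves it and returns to it. The expected number of such configurations is at most

$$\sum_{j,l\ge1}\frac{\theta^{2j}}{2j}\,(2j)^2\,\frac{\theta^l}n=O(\omega^{-3}).$$

Let $X$ count the cycles that meet no other cycle. Then w.h.p. $X$ is the cycle rank of these edges, and $EX=\mu-o(1)$. Counting pairs of disjoint cycles gives $EX(X-1)\le\mu^2$. So $X$ has variance $O(\mu)$, and Chebyshev's inequality finishes the proof. ∎

We will also need to know that a direction which survives one step cannot be erased by all two-step words. Let $\chi$ be a third independent random map, taken to be an action if $m\ge3$. For row vectors $u,v,d$, put weight $u(y)$ on the vertex $(\alpha,y)$ and weight $(dT^\chi-v)(y)$ on the vertex $(\beta,y)$. Let $\Psi(u,v,d)$ list the total weights of the components of $G$. Both ends of an edge lie in one component, so

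$$\Psi(xT^\alpha,\;xT^\beta+dT^\chi,\;d)=0\quad\text{for all row vectors }x,d. \tag{5}$$

**Lemma 2** *W.h.p. the linear map $\Psi$ is injective on $K\times K\times K$.*

**Proof** Give each state $y$ that lies on a cycle three *pins*, placed at $(\alpha,y)$, $(\beta,y)$ and $(\beta,y\chi)$. For $u,v,d\in K$, these pins carry the weights $u(y)$, $-v(y)$ and $d(y)$, and there is no other weight. Call the least state on each cycle its *representative*.

Following $\alpha$ and $\beta$ by independent uniform permutations does not change their distribution. It renames the vertices of $G$ at random, while preserving the component sizes and the cycles as sets of states. Under this renaming and the choice of $\chi$, two different pins share a component with probability at most $\sum_in_i^2/(n(n-1))$. By Lemma 1, the probability that a pin of a representative shares its component with another pin is

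$$o(1)+O\bigl(\ln^2n\cdot\sqrt n\ln n\cdot\omega n^{-2/3}\bigr)=o(1).$$

Outside this event, $\Psi(u,v,d)=0$ forces $u$, $v$ and $d$ to vanish at every representative. Their supports then contain no cycle, so all three are zero. ∎

### 3.2 Isolating One State

To obtain a sparse function from an arbitrary one, we subtract two words that agree on nearly all states. We find such words among the powers of $\alpha$. The use of the highest states of one letter goes back to Trahtman [17]. Berlinkov [3] applied it to random automata, and also used random pairs of states to link the cycles of a letter, as we do in Lemma 4.

Let $h$ be the largest integer such that at least $\ln^2n$ states have $\alpha$-height at least $h$. Let $B$ be the set of these states. It depends only on $\alpha$.

**Lemma 3** *W.h.p. $\ln^2n\le|B|\le3\ln^2n$, and in particular $h\ge1$.*

**Proof** The numbers of states of heights $0,\dots,H$ equal a given positive sequence $\ell_0,\dots,\ell_H$ with sum $n$ with probability

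$$\frac{n!}{n^n}\prod_{i=1}^H\frac{\ell_{i-1}^{\ell_i}}{\ell_i!}.$$

This is $n!e^n/n^n=O(\sqrt n)$ times the probability that a Poisson(1) branching process with $\ell_0$ ancestors has generations $\ell_0,\dots,\ell_H,0$.

Sum over $\ell_0$ and $i$, and apply the Poisson lower tail bound. The probability that some $i$ has $\ell_i\ge\ln^2n$ and $\ell_{i+1}\le\ell_i/2$ is then $O(n^{5/2}e^{-(\ln^2n)/8})=o(1)$. Fewer than $\ln^2n$ states have height above $h$, so w.h.p. $\ell_h\le2\ln^2n$. ∎

Put $s^-=s\alpha^{h-1}$ and $s^+=s\alpha^{h-1+n!}$. These states differ exactly when $s\in B$. Call a state $g$ *marked* if $w^{-1}(B)=\{g\}$ for some word $w$ over $\{\alpha,\beta\}$. In that case, writing $s=gw$, every function $f$ satisfies

$$T^w\bigl(T^{\alpha^{h-1}}-T^{\alpha^{h-1+n!}}\bigr)f=\bigl(f(s^-)-f(s^+)\bigr)\,1_g. \tag{6}$$

An invariant subspace therefore contains $1_g$ as soon as it separates $s^-$ from $s^+$. The next lemma supplies this separation. A *congruence* is an equivalence relation on states that every action preserves.

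**Lemma 4** *W.h.p., every congruence that identifies $s^-$ with $s^+$ for some $s\in B$ has a closed class.*

**Proof** Condition on $\alpha$ satisfying (F2) and Lemma 3. Let $C$ be the cycle from (F2), let $\ell$ be its length, and let $\Omega$ be the set it attracts. Set $\tau=\lceil\ln^5n\rceil$.

We first show that $C$ lies in one class. For $y\in\Omega$, let $\phi(y)\in\mathbb Z_\ell$ be the position of $y\alpha^{n!}$ on $C$, so that $\phi(y\alpha)=\phi(y)+1$. Fix a prime $p$ dividing $\ell$. Each residue class $X\subseteq\Omega$ of $\phi$ modulo $p$ is sent by $\alpha$ into $\Omega\setminus X$. Since in-degrees are at most $\ln n$, we get $|\Omega\setminus X|\ge|\Omega|/(2\ln n)$. A uniform pair of states thus lies in $\Omega^2$ and has different residues with probability at least $1/(2\ln^3n)$.

For $s\in B$, the pairs $(s^-\beta^i,s^+\beta^i)$, $1\le i\le\tau$, are within total variation $O(\tau^2/n)$ of independent uniform pairs. By a union bound, w.h.p. for every $s\in B$ and every $p$, one of these pairs lies in $\Omega^2$ and has different residues.

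Suppose now that $s^-\sim s^+$. The set $\{j\in\mathbb Z_\ell:c\sim c\alpha^j\ \forall c\in C\}$ is a subgroup. It contains $\phi(y')-\phi(y)$ whenever $y\sim y'$ in $\Omega$. It therefore lies in no subgroup $p\mathbb Z_\ell$, and so equals $\mathbb Z_\ell$. Hence $C$ lies in a single class $[C]$, which $\alpha$ preserves.

Next, fix an action $a\ne\alpha$. Choose $X_0\subseteq C$ of size $x=\lceil\sqrt n/\ln n\rceil$, and reveal in turn the sets

$$X_{j+1}=X_ja\setminus(X_0\cup\dots\cup X_j).$$

The expected number of points lost in $\tau$ steps is $O(\tau^2x^2/n)=o(x)$, so w.h.p. $|X_j|\ge x/2$ throughout. While this holds, $X_ja$ meets $C$ with conditional probability at least $1-e^{-x^2/2n}\ge1/(3\ln^2n)$.

Since $\tau/\ln^4n\to\infty$, w.h.p. two consecutive steps both meet $C$. Then $a^j$ and $a^{j+1}$ both map $[C]$ into itself for some $j$, and so does $a$. This holds for every action, so $[C]$ is closed. ∎

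### 3.3 Isolating Almost Every State

We now show that marked states are plentiful and, seen from a fixed neighborhood, fall almost independently. To *expose* a state $g$ is to reveal its *fiber* $\beta^{-1}(g)$.

Call $\alpha$ *typical* if it satisfies Lemma 3, has in-degrees at most $\ln n$, has at most $n^{2/3}$ cyclic states, and has the following local property. For uniform $y$, the law of $(|\alpha^{-j}(y)|)_{j<J}$ is within $o(1)$ of the law of $(\xi_j)_{j<J}$. By (F2) and (F3), $\alpha$ is typical w.h.p.

**Lemma 5** *There is a constant $\kappa\in(0,1)$ with the following property. Fix $q$. Condition on a typical $\alpha$ and on the fibers of a set $Q$ disjoint from $B$, where $|Q|\le q$ and $|\beta^{-1}(Q)|\le q$. Take at most $q$ distinct states outside $\beta^{-1}(Q)$, and any increasing event determined by which of them are marked. Its conditional probability is at least its probability under independent marks of density $\kappa$, minus a uniform $o(1)$.*

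**Proof** We will expose the states outside $Q$ in an adaptive order $g_1,g_2,\dots$, completing the order arbitrarily if the procedure stops. For $y\notin\beta^{-1}(Q)$, define $I(y)$ by $y\beta=g_{I(y)}$. Each $g_i$ is determined by the earlier fibers, so $\beta\mapsto I$ is a bijection. Hence $I$ is a uniformly random function.

For fixed $\epsilon>0$, consider the event that $\epsilon n/2<I(y)\le\epsilon n$ and no other state has the same index. For our chosen states $y$, these events are asymptotically independent, each with probability $\kappa=\epsilon/(2e)$. If $g$ is marked and $\beta^{-1}(g)=\{y\}$, then $y$ is marked. It therefore suffices to find a constant $\epsilon$ such that, with probability arbitrarily close to 1, we can make $g_i$ marked for all $\epsilon n/2<i\le\epsilon n$.

An *ideal fiber* consists of a Poisson(1) number of independent uniform states. Suppose $i\le n/2$ fibers have been exposed, containing $j$ states in all. The next fiber contains each remaining state independently with probability $1/(n-i)$. It is thus within total variation $O((i+j+1)/n)$ of an ideal fiber.

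*Starting the process.* Fix a large constant $L$. Reveal $B_i=\beta^{-i}(B)$ for $1\le i\le L$. Then, starting from each set $\alpha^{-1}(B_i)$, take successive $\beta$-preimages until the current set has at most one element.

Consider this procedure with independent ideal fibers. W.h.p. each $B_i$ has size $\Theta(\ln^2n)$, and each $\alpha^{-1}(B_i)$ is nonempty and has size $O(\ln^3n)$. By Eq. 4, w.h.p. at most $n^{1/4}$ states are drawn or exposed. W.h.p. the drawn states are distinct, avoid $B\cup Q$ and its $\alpha$-image, and include no $y,y'$ with $y\alpha=y'$. In that case no state is exposed twice. The total coupling error is $O(n^{-1/2})$, so the same description applies to the real procedure.

From size $z\ge2$, a Poisson(1) branching process moves to size 1 with probability $ze^{-z}$, and to size 0 with probability $e^{-z}$. Each of the $L$ chains therefore ends in a singleton with conditional probability at least $1/2$. These singletons are distinct, marked and unexposed. Place them in a queue.

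*Growing the process.* Repeatedly remove a state $g$ from the queue and expose $X=\beta^{-1}(g)$. Whenever $\alpha^{-j}(X)$ is a singleton, for $0\le j<J$, its element is marked. Add it to the queue unless it has already been exposed or queued. Continue until $\lfloor\epsilon n\rfloor$ states outside $Q$ have been exposed. Since $I$ is uniform, w.h.p. their fibers contain at most $2\epsilon n$ states, and we stop if this bound fails.

At each step, $X$ is within $O(\epsilon)+o(1)$ of an ideal fiber. Except with probability $O(J^2\epsilon)+o(1)$, an ideal fiber has the following three properties.

- It contains no $\alpha$-cyclic state.
- It contains no state $v\alpha^j$ with $j<J$ and $v$ exposed or queued.
- No two of its draws $y,y'$ satisfy $y'=y\alpha^j$ with $0\le j<J$.

Under these conditions the sets $\alpha^{-j}(X)$, $j<J$, are disjoint and contain no exposed or queued state. For an ideal fiber, their sizes converge in law to $(\xi_1,\dots,\xi_J)$. The conditional mean number of additions to the queue is therefore at least

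$$\sum_{j=1}^JPr(\xi_j=1)-O(J^3\epsilon)-o(1).$$

By Eq. 3, we can fix $\epsilon,\delta\in(0,1)$, independent of $L$, so that this is at least $1+\delta$.

The queue length $\Lambda$ now has increments bounded by $J$ and drift at least $\delta$. So $e^{-\delta\Lambda/J^2}$ is a supermartingale. The queue empties with probability at most $E\,e^{-\delta\,\mathrm{Bin}(L,1/2)/J^2}+o(1)$, which is arbitrarily small for large $L$. ∎

The density $\kappa$ is small, but linear combinations amplify it. We analyze the amplification by an and-or tree recursion, in the manner of [14].

**Lemma 6** *Let $W$ be the least subspace that is invariant under $T^\alpha$ and $T^\beta$ and contains $1_g$ for every marked $g$. W.h.p. $1_s\in W$ for all but $n/1000$ states $s$.*

**Proof** For $a\in\{\alpha,\beta\}$, let $\bar a$ be the other action. Call $y'\ne y$ an *$a$-sibling* of $y$ if $y'a=ya$. For every word $u$,

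$$1_{u^{-1}(y)}=1_{(ua)^{-1}(ya)}-\sum_{a\text{-siblings }y'}1_{u^{-1}(y')}. \tag{7}$$

Fix integers $t$ and $r$, and define two recursive tests.

- If $|u|=t$, then $\mathrm{Node}(u,y)$ succeeds when $y$ is marked. If $|u|<t$, it succeeds when $\mathrm{Arc}_r(u,y,\alpha)$ or $\mathrm{Arc}_r(u,y,\beta)$ does.
- $\mathrm{Arc}_0$ always fails. For $i\ge1$, $\mathrm{Arc}_i(u,y,a)$ succeeds when $\mathrm{Node}(ua,ya)$ succeeds and every $a$-sibling $y'$ with $u^{-1}(y')\ne\emptyset$ passes $\mathrm{Arc}_{i-1}(u,y',\bar a)$.

By Eq. 7 and induction, success of either test implies $1_{u^{-1}(y)}\in W$. In particular, if Node succeeds at $s$ with the empty word, then $1_s\in W$.

*The tests on the tree.* Run this test at the root of the tree in (F3), with independent marks of density $\kappa$. A Node test starts along the outgoing arcs of its vertex, while siblings are found along incoming arcs. At a sibling $y'$, the set $u^{-1}(y')$ is found along incoming arcs, while its Arc test follows the unused outgoing arc. Different subtests thus occupy disjoint branches, and are independent.

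Let $p_j$ and $q_{j,i}$ be the success probabilities of Node and $\mathrm{Arc}_i$ when $|u|=j$. Poisson thinning gives

$$p_t=\kappa,\qquad q_{j,0}=0,\qquad q_{j,i}=p_{j+1}e^{-\rho_j(1-q_{j,i-1})},\qquad p_j=1-(1-q_{j,r})^2.$$

These quantities increase with $r$. Their limits $\bar p_j,\bar q_j<1$ satisfy

$$\bar q_j=\bar p_{j+1}e^{-\rho_j(1-\bar q_j)},\qquad \bar p_j=1-(1-\bar q_j)^2.$$

Using $e^{-x}\ge1-x$, we obtain

$$\frac{\bar p_j}{1-\bar p_j}\ \ge\ \frac{2\bar q_j}{1-\bar q_j}\ \ge\ 2(1-\rho_j)\,\frac{\bar p_{j+1}}{1-\bar p_{j+1}}.$$

By Eq. 2, $\bar p_1/(1-\bar p_1)\ge2^t\kappa/(t(t+1))$, so $\bar p_1\to1$ as $t\to\infty$. At level 0 we have $\bar q_0e^{1-\bar q_0}=\bar p_1$. The function $xe^{1-x}$ increases strictly to 1 on $[0,1]$, so $\bar q_0\to1$ as well. We can therefore fix $t$ and $r$ with $p_0$ as close to 1 as we wish.

*The tests in the POMDP.* Start at a uniform state $s$. Reveal $\alpha$, and reveal everything the subtests use except the marks. Whenever a value $y\beta$ is needed, also expose its whole fiber.

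By (F3), the region visited has size $O_P(1)$, is w.h.p. a tree, and converges in law to the region considered above. On the event that it is a tree, the states whose marks are needed are distinct and lie in no exposed fiber. The region also avoids $B$ w.h.p., because degrees are $O(\ln n)$ and so only polylogarithmically many states lie within a fixed distance of $B$.

Success is increasing in the marks. Lemma 5 thus gives $Pr(1_s\in W)\ge p_0-o(1)$. The expected number of states with $1_s\notin W$ is therefore $o(n)$, and Markov's inequality applies. ∎

### 3.4 Invariant Subspaces

A small set of states has too many distinct successors to support a direction that never dies out. Together with the preceding lemmas, this yields our main result.

**Theorem 1** *Let $m\ge2$. W.h.p., every subspace $U$ that is invariant under all the $T^a$ satisfies one of the following.*

1. *Every function in $U$ is constant on the recurrent class $\Gamma$.*
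2. *$U^\perp\subseteq K$, and if $m\ge3$ then $U=\mathbb R^n$.*

**Proof** We first claim that w.h.p.

$$|Y\cup Y\alpha\cup Y\beta|>\tfrac32|Y|\quad\text{whenever }1\le|Y|\le n/1000. \tag{8}$$

For $|Y|=r$ and $v=\lfloor3r/2\rfloor$, the probability that some $Y$ fails is at most

$$\binom nv2^v(v/n)^{2r}\le(2e)^v(v/n)^{2r-v}\le(250\,r/n)^{r/2}.$$

These bounds sum to $o(1)$ over $r\le n/1000$. Assume Eq. 8, (F1), and the conclusions of Lemmas 2, 3, 4 and 6. None of these events depends on $U$.

Let $s\sim s'$ mean that $f(s)=f(s')$ for all $f\in U$. This is a congruence. If it has a closed class, that class contains $\Gamma$, and the first alternative holds. Otherwise, Lemma 4 shows that $U$ separates $s^-$ from $s^+$ for each $s\in B$. By Eq. 6, $U$ contains the indicators of all marked states. By Lemma 6, all of $N=U^\perp$ is supported on one set of at most $n/1000$ states.

Define $N_0=N$ and $N_{j+1}=N_jT^\alpha+N_jT^\beta$. This decreasing sequence stabilizes at a space $N_\infty$. Let $Y$ be the union of the supports of its vectors, and consider the $2|Y|$ transitions out of $Y$ under $\alpha$ and $\beta$.

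Since $N_\infty=N_\infty T^\alpha+N_\infty T^\beta$, every state of $Y$ receives at least one of these transitions. A state outside $Y$ cannot receive exactly one. Indeed, if that transition came from $y$ under $a$, any $d\in N_\infty$ with $d(y)\ne0$ would have $(dT^a)(ya)\ne0$. So at most $|Y|/2$ states outside $Y$ are reached. Eq. 8 forces $Y=\emptyset$, which means $N_\infty=0$.

Suppose $N_{j+2}=0$ and $x\in N_j$. Then $xT^\alpha$ and $xT^\beta$ lie in $K$. Eq. 5 with $d=0$ and Lemma 2 show that both vanish, so $N_{j+1}=0$. Descending in $j$ gives $N_1=0$, that is, $N\subseteq K$.

Finally, let $m\ge3$ and $d\in N$. Then $dT^\chi\in N\subseteq K$. Eq. 5 with $x=0$ and Lemma 2 give $d=0$. ∎

The proof is valid over any field. Applied to the Krylov subspace, it identifies the best compression.

**Corollary 1** *Let $m\ge2$. W.h.p., for every observation function and every reward $R$ that is not constant on $\Gamma$,*

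$$Kr=\mathrm{span}(R)+\sum_a\mathrm{range}(T^a).$$

*For $m\ge3$, its dimension is $n$. For $m=2$, its dimension is $n-\dim K$ or $n-\dim K+1$, and hence*

$$\dim Kr=n-\tfrac16\ln n+O_P(\sqrt{\ln n}).$$

**Proof** The right-hand side contains $R$ and the range of each $T^{a,z}=T^aD^z$, so it contains $Kr$. Theorem 1 with $U=Kr$ gives the reverse inclusion. Lemma 1 gives the dimension. ∎

The condition on $R$ is needed. If $R$ is constant on $\Gamma$ and there are no observations, all of $\Gamma$ can be merged into one state. Under the condition, two states can be merged only if they have identical successors. For $m=2$, the expected number of such pairs is below $1/2$. Linear compression thus saves unboundedly more dimensions than aggregation, though only logarithmically many.

Theorem 1 also limits compressions that are nonlinear or that do not satisfy Eq. 1. Let $V^\pi$ be the value vector of a conditional plan $\pi$, and let $U$ be spanned by the differences $V^\pi-V^{\pi'}$. Prefixing both plans with an action $a$ multiplies their difference by $\gamma T^a$, so $U$ is invariant. Suppose that some such difference is not constant on $\Gamma$. Then any two beliefs that give every plan the same value must differ by an element of $K$, and for $m\ge3$ they must be equal.

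One may also compress only the part of the POMDP that is reachable from a known start. With no observations and 0/1 rewards, the resulting dimension is the Hankel rank of a random automaton, which is the size of its smallest equivalent weighted automaton.

**Corollary 2** *Restrict the POMDP to the states reachable from state 1. W.h.p., for all rewards and observation functions as in Corollary 1, no dimension can be removed when $m\ge3$. When $m=2$, the number that can be removed is $X_n$ or $X_n-1$, where $X_n$ depends only on the dynamics and converges to a Poisson variable with mean $-\frac12\ln(1-\nu_2^2)\approx0.504$.*

**Proof** The removable directions are the vectors of $Kr^\perp$ supported on reachable states. For $m\ge3$ there are none. For $m=2$, they are the circulations on the reachable edges of $G$ that annihilate $R$. Let $X_n$ be the cycle rank of these edges.

Reveal the successors of the states in breadth-first order from state 1, followed by those of the unreachable states. The edges of $G$ then appear as an independent uniform sequence. By (F1), the reachable edges are its first $(\nu_2+o(1))n$ terms. For fixed $\theta<1$, the cycle rank of the first $\lfloor\theta n\rfloor$ edges converges to a Poisson variable with mean $-\frac12\ln(1-\theta^2)$ [6]. Cycle rank is monotone, so we conclude by letting $\theta$ approach $\nu_2$ from both sides. ∎

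### 3.5 Stochastic Transitions

The logarithmic saving depends on determinism. Suppose instead that each state-action pair has a fixed number $r\ge2$ of independent uniform successors, among which it divides its probability.

**Theorem 2** *Let $m\ge2$ and $r\ge2$. W.h.p. over the successors, the following holds for every reward $R$ that takes no value on more than $3n/4$ states. For almost every choice of transition probabilities and every observation function, $Kr=\mathbb R^n$.*

**Proof** The vectors $T^wR$ span $\mathbb R^n$ exactly when some minor is nonzero. Each minor is a polynomial in the probabilities, so it suffices to find one choice of probabilities that works.

Let $\alpha$ be the first successor map of one action, and let $\beta,\chi$ be the first two successor maps of another. Give these actions the matrices $T^\alpha$ and $(T^\beta+\epsilon T^\chi)/(1+\epsilon)$. Let $M_\epsilon$ be the annihilator of the subspace they generate from $R$. Suppose that $M_\epsilon\ne0$ for all $\epsilon>0$.

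Along some sequence $\epsilon\to0$, these spaces have constant dimension and converge to a space $M_0$. This limit annihilates $R$ and is invariant under $T^\alpha$ and $T^\beta$. Since $\nu_2>3/4$, the reward is not constant on the recurrent class of $\{\alpha,\beta\}$. Theorem 1 gives $M_0\subseteq K$.

By Lemma 2, $\Psi$ is injective on $M_0^3$, and therefore on $M_\epsilon^3$ for small $\epsilon$ in the sequence. But for nonzero $x\in M_\epsilon$, the triple

$$\bigl(xT^\alpha,\;x(T^\beta+\epsilon T^\chi),\;\epsilon x\bigr)$$

is a nonzero element of $M_\epsilon^3$, and Eq. 5 shows that $\Psi$ sends it to zero. This is a contradiction. ∎

## 4 Lossy Compressions

An exact rank need not reflect how well a model can be approximated, so we also consider the evaluation error $\epsilon_V=\sup_\pi\|V^\pi-F\tilde V^\pi\|_\infty$ of a matrix $F$ with $k$ columns. Let $\eta=\log_m(1/\gamma)$.

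Any POMDP with no observations and $\|R\|_\infty\le1$ can be compressed by keeping the vectors $T^wR$ with $|w|<\lfloor\log_mk\rfloor$ and sending longer words to zero. This truncates the discounted sum, and gives $\epsilon_V=O(k^{-\eta})$. For random deterministic dynamics and random rewards, no linear compression improves on this rate.

**Theorem 3** *Fix $m\ge2$ and $\gamma$. Let the rewards be independent uniform signs, independent of the random deterministic dynamics, and let $1\le k=o(n/\ln^2n)$. W.h.p., for every observation function, every linear compression to $k$ dimensions has $\epsilon_V\ge\frac{\gamma^2}4(2k)^{-\eta}$.*

**Proof** Take words $u,u'$ of length at most $l$, and let $M=(T^u)^\top T^{u'}$. Given the dynamics, $\langle T^uR,T^{u'}R\rangle=R^\top MR$ has mean $\#\{s:su=su'\}$. Its variance is at most

$$2\|M\|_F^2\le2\,\#\{(s,s'):su=s'u\}.$$

Two paths of length at most $l$, with different starts or different words, end at the same state with probability $O(l^2/n)$. Hence

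$$E\bigl(\langle T^uR,T^{u'}R\rangle-n\,1[u=u']\bigr)^2=O(nl^2). \tag{9}$$

Let $t=\lceil\log_m2k\rceil$ and $q=m^t$. For each word $w$ of length $t$, the values of the open-loop plans $w\alpha\alpha\cdots$ and $w\beta\beta\cdots$ differ by $\gamma^tv_w$, where

$$v_w=\sum_{j\ge1}\gamma^j\bigl(T^{w\alpha^j}-T^{w\beta^j}\bigr)R.$$

By Eq. 9 and Minkowski's inequality, the Gram matrix of these $q$ vectors is $n\sigma^2I+\Delta$, where $\sigma^2=2\gamma^2/(1-\gamma^2)$ and $\|\Delta\|_F=O_P(qt\sqrt n)$.

The squared Euclidean distances of the $v_w$ from any $k$-dimensional subspace add up to at least the sum of the $q-k$ smallest eigenvalues of this matrix. That sum is at least $qn\sigma^2/2-\sqrt q\,\|\Delta\|_F$. Since $qt^2=o(n)$, w.h.p. it exceeds $qn\sigma^2/4$.

Some $v_w$ is thus at max-norm distance at least $\sigma/2$ from the range of $F$. One of its two plans has evaluation error at least $\gamma^t\sigma/4$, which implies the bound. ∎

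## 5 Concluding Remarks

We have shown that random sparse dynamics with two or more actions leave almost nothing to compress, even when the reward and the observations are chosen with the dynamics in view. This confirms the conclusion of [16] in a setting that its genericity argument does not reach, and identifies the exception. Two deterministic actions place the successor graph at its critical point, and about $\frac16\ln n$ dimensions become redundant.

Several questions remain. Theorem 2 does not cover prescribed probabilities, such as equally likely successors. Theorem 3 requires random rewards and stops short of dimensions proportional to $n$, and the long words in our exact argument give no useful bound on conditioning. Bounds on the small singular values of the Hankel matrix would sharpen the lossy result, and would also bear on the learning of predictive representations [12].
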